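# Which Quantum Circuits Have No Duality Gap? A Converse to the S-Lemma and a Logarithmic Law for VQE with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational quantum eigensolver with constraints (VQEC) seeks a saddle point of a Lagrangian, and such a point exists only if the parameterized problem has zero duality gap. The available sufficient condition is confined to diagonal observables. This work asks which circuits have no gap for arbitrary observables, and answers the question for all compact sets of pure states. With one constraint, the gap always vanishes if and only if the set is a real subspace, or a complex subspace from which pairwise disjoint quadratic regions have been removed. This yields converses to the S-lemma and the Toeplitz–Hausdorff theorem. With two constraints only complex subspaces remain, and with three only single states. Hence an $n$-qubit circuit that reaches all basis states needs $2^n-1$ angles to close the gap for one constraint. Nonetheless, the gap can be made small with linearly many angles: the least worst-case gap attainable with $P$ angles is $\Theta(1/\log(P/n))$ throughout the range $2n\le P\le 2^{n-11}/n$.

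## I. Introduction

Lagrangian duality is a natural way to impose constraints on a variational quantum circuit (VQC). Le and Kekatos [1] propose VQEC, which updates circuit parameters and Lagrange multipliers jointly, and reference [2] applies related ideas to semidefinite programs. When the parameterized problem has a duality gap, its Lagrangian has no saddle point for such a method to find.

The algorithm of [1] accepts arbitrary Hermitian observables, but its analysis covers diagonal ones. There, the gap vanishes for strictly feasible problems if the probability mass functions produced by the VQC form a convex set [1, Theorem 1]. This condition has no counterpart for general observables, since a set of two or more pure states is never convex. Convexity is not necessary either. By the S-lemma [3], the real unit sphere has no gap with one quadratic constraint, and the complex sphere has none with two [4]. We therefore ask: *which other sets of states obey an S-lemma, and how close can a small circuit come to obeying one?*

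Earlier work mostly supplies sufficient conditions. References [5, 6] extend the Toeplitz–Hausdorff convexity theorem to real spheres and to three Hermitian forms. Reference [7] studies numerical ranges restricted to particular sets of states, and shows that they can be non-convex. Removing non-intersecting ellipsoids from a feasible set preserves the exactness of convex relaxations [8]. Reference [9] gives broader conditions of this kind, and characterizes the rank-one generated cones defined by two inequalities. A topological criterion for hidden convexity appears in [10].

On the geometric side, Banchoff [11] describes the planar sets that no circle cuts into more than two pieces, which is essentially our single-qubit case. Reference [12] proves that convex bodies whose complex line sections are disks are ellipsoids, and [13] studies a projective variant. To our knowledge, neither the classification of all sets with zero gap nor the optimal trade-off between gap and circuit size has been obtained before.

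### A. Contributions

*c1)* Section III classifies, for every number of constraints, the compact sets of pure states with zero duality gap. No smoothness, symmetry, or algebraic description is assumed.

*c2)* It also shows that zero gap for one constraint is equivalent to the absence of energy barriers in all unconstrained problems, and it identifies all compact sets of pure states whose numerical ranges are always convex.

*c3)* Section IV determines the least worst-case gap of a VQC with $P$ angles up to absolute constants. The lower bound permits arbitrary fixed gates. The upper bound uses independent single-qubit rotations and no ancillas.

All results are analytical, and their proofs are collected in the Appendices.

*Notation.* For Hermitian $H$, write $H(x)=x^\dagger Hx$ and $H(\rho)=\operatorname{tr}(H\rho)$. A state is a unit vector $x$ up to phase, identified with $xx^\dagger$. For a real or complex subspace $V$, the set $\mathbb P(V)$ consists of the states with a representative in $V$. A *line* is the Bloch sphere of a two-dimensional complex subspace. A *disk* is an open cap of that sphere bounded by a circle. Logarithms are binary.

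## II. Problem Formulation

A VQC on $n$ qubits prepares

$$
x(\theta)=V_Pe^{-i\theta_PG_P}\cdots V_1e^{-i\theta_1G_1}V_0|0\rangle\in\mathbb C^N,\qquad N=2^n. \tag{1}
$$

The unitaries $V_p$ are fixed and arbitrary. Each $G_p$ has two distinct eigenvalues, as the parameter shift rule requires. The set $\mathcal X$ of reachable states is compact.

For any nonempty compact set of states $\mathcal X$, the primal and dual values are

$$
P_\theta^*=\min\{H_0(x):x\in\mathcal X,\ H_m(x)\le0,\ m=1{:}M\},
$$

$$
D_\theta^*=\sup_{\lambda\ge0}\min_{x\in\mathcal X}\Big(H_0(x)+\sum_{m=1}^M\lambda_mH_m(x)\Big).
$$

Let $\mathcal K=\operatorname{conv}\{xx^\dagger:x\in\mathcal X\}$. The minimax theorem gives

$$
D_\theta^*=\min\{H_0(\rho):\rho\in\mathcal K,\ H_m(\rho)\le0,\ m=1{:}M\}. \tag{2}
$$

The gap is thus the price of returning one state rather than a random mixture. It matters whenever the state vector is itself the decision variable, as in quadratically constrained programs.

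Call $\mathcal X$ **$M$-exact** if $P_\theta^*=D_\theta^*$ for every strictly feasible problem with $M$ constraints. A **face** of $\mathcal X$ is a nonempty set $\mathcal X\cap\{B=0\}$, where $B$ is Hermitian and nonnegative on $\mathcal X$.

Two elementary tools are needed. The first is standard rank reduction [14].

**Lemma 1.** *Let $A_0,A_1,A_2$ be Hermitian, and let $\rho$ be a mixture of states in $\mathbb P(W)$. If $W$ is a complex subspace, some $x\in\mathbb P(W)$ satisfies*

$$A_0(x)\le A_0(\rho),\qquad A_1(x)=A_1(\rho),\qquad A_2(x)=A_2(\rho).$$

*If $W$ is a real subspace, some $x\in\mathbb P(W)$ satisfies the first two relations.*

**Lemma 2.** *The set $\mathcal X$ is $M$-exact if and only if, for all $\rho\in\mathcal K$ and Hermitian $A_0,\dots,A_M$, some $x\in\mathcal X$ dominates $\rho$, meaning that $A_m(x)\le A_m(\rho)$ for $m=0{:}M$. Every face of an $M$-exact set is $M$-exact.*

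## III. Circuits with Zero Duality Gap

The next two theorems hold in every finite dimension $N$.

**Theorem 1.** *For a nonempty compact set of states $\mathcal X$, the following are equivalent.*

1. *$\mathcal X$ is 1-exact.*
2. *Every nonempty sublevel set $\{x\in\mathcal X:H(x)\le c\}$ is connected.*
3. *On every line that meets $\mathcal X$ in at least two points, each connected component of the complement of $\mathcal X$ is a disk.*
4. *$\mathcal X$ has one of two forms:*
   - *(a) $\mathcal X=\mathbb P(V)$ for a real subspace $V\subseteq\mathbb C^N$;*
   - *(b) $\mathcal X=\mathbb P(W)\setminus\bigcup_j\{B_j<0\}$ for a complex subspace $W$ and a possibly empty or infinite family of Hermitian forms $B_j$ on $W$, whose "holes" $\{B_j<0\}$ are pairwise disjoint.*

The sufficiency of (a) and (b) is in the spirit of [3, 8, 9]. The main content is that nothing else occurs. Irregular sets do belong to the list: an Apollonian gasket on the Bloch sphere is of type (b).

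Condition 2 involves no constraints. It shows that if some Hamiltonian has an energy barrier between two reachable states, then some problem with one constraint has a duality gap.

**Theorem 2.** *A nonempty compact set of states is 2-exact if and only if it equals $\mathbb P(W)$ for a complex subspace $W$. For $M\ge3$, it is $M$-exact if and only if it is a single state.*

**Corollary 1.** *Suppose the states of a VQC span a complex space of dimension $r$. If the VQC is 1-exact, then $P\ge r-1$. If it is 2-exact, then $P\ge2r-2$.*

For $r=N$, both bounds are attained by the usual circuits preparing all real and all complex states [15]. In general, a 1-exact circuit of polynomial size never leaves a subspace of polynomial dimension.

Theorem 1 also yields a converse to the Toeplitz–Hausdorff theorem.

**Corollary 2.** *The set $\{x^\dagger Ax:x\in\mathcal X\}$ is convex for every complex matrix $A$ if and only if $\mathcal X$ is of type (a) or (b) and is not a line with two or more disjoint disks removed.*

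## IV. Performance Analysis

Since exactness is expensive, we next ask how small the gap can be. Trivial circuits are excluded by the following assumption, which the two-local VQC satisfies by [1, Lemma 1].

**Assumption 1.** The VQC reaches every computational basis state.

Define the *worst-case gap* $\Gamma(\mathcal X)$ as the supremum of $P_\theta^*-D_\theta^*$ over problems with $M=1$, operator norms $\|H_0\|,\|H_1\|\le1$, and $H_1(\hat x)\le-1/4$ for some $\hat x\in\mathcal X$. The margin $1/4$ rules out gaps caused by near-infeasibility. Clearly $\Gamma\le2$.

**Theorem 3.** *Let $2n\le P\le2^{n-11}/n$.*

*i) Every VQC with at most $P$ angles that satisfies Assumption 1 has*

$$\Gamma>\frac1{32\log(P/n)+200}.$$

*This holds even if $H_0$ and $H_1$ are required to commute.*

*ii) Some VQC satisfying Assumption 1, whose parameterized gates are at most $P$ independent single-qubit rotations, has $\Gamma\le C/\log(P/n)$, where $C$ is an absolute constant.*

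For small fixed $\epsilon$ and large $n$, a gap of $\epsilon$ therefore costs $n2^{\Theta(1/\epsilon)}$ angles.

### A. The Lower Bound

A small gap forces the circuit to approximate superpositions of states that it already approximates. Suitable observables make the loss of fidelity additive over successive doublings. The circuit must then approximate a flat state on every support of size $2^{\Omega(1/\Gamma)}$, and a dimension count completes the proof. Flat sparse states also drive the lower bounds of [16], and the dimension count follows an idea from query complexity [17].

### B. A Tapered Circuit

Superposition increases the complexity of a state, so no small family containing the basis states is closed under it. We instead let components of higher complexity carry only smaller amplitudes. Superposing two states raises each component by one level, and a slight shrinkage restores membership. This resembles the logarithmic phenomena known for approximately convex sets [18]. Complexity is measured by bond dimension, which permits sequential preparation as in [19].

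Fix $J\ge2$, and set

$$\chi_j=3^jJ,\qquad b=\lceil\log(2\chi_J)\rceil,\qquad \ell=n-b,$$

assuming $\ell\ge0$. Let $\mathcal B$ be the space of the last $b$ qubits, and let $F_j\subset\mathcal B$ be spanned by its first $\chi_j$ basis vectors.

A **tower** is a family of subspaces $L_j^s\subseteq(\mathbb C^2)^{\otimes(\ell-s)}\otimes\mathcal B$, for $s=0{:}\ell$ and $j=0{:}J$, such that

$$
\dim L_j^s=\chi_j,\qquad L_0^s=|0\rangle^{\otimes(\ell-s)}\otimes F_0,\qquad L_{j-1}^s\subset L_j^s\subset\mathbb C^2\otimes L_j^{s+1}
$$

whenever the indices are in range. All towers share the subspace $R=L_0^0$.

Let $\Pi_j$ project onto $L_j^0$. Set $d_j=(J-j)/(J-1)$, so that $d_1=1$ and $d_J=0$. The tower defines

$$
Q=\sum_{j=1}^Jd_j(\Pi_j-\Pi_{j-1}),\qquad
\mathcal X_Q=\{x=Q\xi+r:\ \|x\|=1,\ \|\xi\|\le1,\ r\in R\}. \tag{3}
$$

Let $\mathcal X_J$ be the union of the sets $\mathcal X_Q$ over all towers.

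**Lemma 3.** *The set $\mathcal X_J$ is exactly the reachable set of an $n$-qubit VQC with $O(n\,64^J)$ independent single-qubit rotations and fixed gates on at most $b+1$ qubits.*

**Lemma 4.** *The set $\mathcal X_J$ contains all basis states, and $\Gamma(\mathcal X_J)\le36/(J-1)$.*

Equality in Lemma 3 is essential, because extra reachable states can lower the dual value and enlarge the gap.

**Remark 1.** The lower bounds apply to any compact subset of the reachable set of (1) that meets their other hypotheses. They therefore cover repeated parameters, provided $P$ counts gates.

**Remark 2.** The two-local VQC of [1] has $P=nd$ at depth $d$. Its worst-case gap exceeds $1/(32\log d+200)$ for $2\le d\le2^{n-11}/n^2$, even for observables that can be measured simultaneously.

## V. Conclusions

This work has identified all compact sets of pure states on which VQEC always has zero duality gap. Closing the gap for one constraint takes exponentially many angles if all basis states are to be reached, whereas any fixed positive gap takes only $O(n)$. These statements concern worst-case observables, and they do not address the convergence of the primal-dual iterates.

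Three questions remain open: *d1)* the sharp constant in Theorem 3; *d2)* whether a small circuit can achieve a comparable gap with two constraints; and *d3)* the corresponding law for local observables.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Minimize $A_0$ over the density matrices on $W$ with the prescribed values of $A_1$ and $A_2$, and take an extreme minimizer. If its rank exceeded one, its range would support at least four independent Hermitian perturbations. Only three equations, including the trace, restrict them, which contradicts extremality. The real case is the same, with three symmetric perturbations and two equations.

*Lemma 2.* Dominance implies exactness by (2). For the converse, use induction on $M$, the case $M=0$ being trivial. An $M$-exact set is $(M-1)$-exact, since the constraint $H_M=-I$ can always be added. By the induction hypothesis, the constraints

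$$H_m=A_m-(A_m(\rho)+\epsilon)I,\qquad m=1{:}M,$$

are strictly feasible for each $\epsilon>0$. With $H_0=A_0$, equation (2) gives $P_\theta^*=D_\theta^*\le A_0(\rho)$. Let $\epsilon\to0$ and use compactness.

Now let $\rho$ be a mixture of states in the face defined by $B$. Dominance for the matrices $A_m+tB$ gives $x_t\in\mathcal X$ with $A_m(x_t)+tB(x_t)\le A_m(\rho)$. Any limit point as $t\to\infty$ lies in the face and dominates $\rho$. ∎

## Appendix B: Proof of Theorem 1

### 1. Conditions 1 and 2 each imply condition 3

Both properties pass to faces. For condition 2, this is because a sublevel set of a face is the decreasing intersection of the compact connected sets $\mathcal X\cap\{H+tB\le c\}$, $t\ge0$. Both properties also fail for two-point sets. For condition 1, take the midpoint and $A_1=-A_0$, where $A_0$ distinguishes the two points.

Let $\mathcal Y$ be a line section of $\mathcal X$ with at least two points. It is the face defined by the projector orthogonal to the line. Take a point $z\notin\mathcal Y$ on the line and project stereographically from $z$. The smallest closed Euclidean disk containing $\mathcal Y$ has at least two points of $\mathcal Y$ on its boundary circle $\gamma$, and $\mathcal Y\cap\gamma$ is a face of $\mathcal Y$.

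If $\mathcal Y\cap\gamma\ne\gamma$, the endpoints of a complementary arc form a two-point face of $\mathcal Y\cap\gamma$, which is impossible. So $\gamma\subseteq\mathcal Y$, and the component of $z$ is the disk exterior to $\gamma$.

### 2. Condition 3 implies condition 2

Take the line through two points of a sublevel set. On this line, $\mathcal C=\{H\le c\}$ is a closed cap or the whole sphere. It suffices to show that $\mathcal X\cap\mathcal C$ is connected.

Suppose it splits into two disjoint nonempty compact sets. A path in $\mathcal C$ between them has a subpath that joins them and whose interior avoids $\mathcal X$. This interior lies in one complementary disk $\Omega$. Both endpoints then belong to $\partial\Omega\cap\mathcal C$, which is a connected subset of $\mathcal X\cap\mathcal C$. This is a contradiction.

### 3. Condition 3 implies condition 4

After restricting to its span, assume that $\mathcal X$ spans $\mathbb C^N$ with $N\ge2$.

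For distinct $v,v'\in\mathcal X$, parameterize their line by $v'+wv$, so that $v'$ is at $w=0$ and $v$ is at infinity. Suppose $B\ge0$ on $\mathcal X$, $B(v)=0$, and $\beta=v^\dagger Bv'\ne0$. Then

$$B(v'+wv)=B(v')+2\operatorname{Re}(\bar w\beta)$$

is negative on a half-plane. The complementary disk containing this half-plane omits infinity. Hence:

> **(∗)** That disk is a half-plane with inward normal $-\beta$. If also $B(v')=0$, then it equals $\{B<0\}$ because it omits $0$, and so the circle $\{B=0\}$ of the line lies in $\mathcal X$.

We first classify the faces that span. The use of transvections follows a classical idea from group theory [20].

**Lemma 5.** *Under condition 3, suppose $B\ne0$ defines a face $\mathcal Z$ that spans $\mathbb C^N$. Then $\mathcal Z$ is the entire quadric $\{B=0\}$, or $\mathcal Z=\mathbb P(V)$ for a real subspace $V$.*

*Proof.* Work with unnormalized representatives, and put $\omega(u,v)=iu^\dagger Bv$. By (∗), for $u\in\mathcal Z$ and real $t$, the map

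$$T_{u,t}v=v+t\,\omega(u,v)u$$

preserves $\mathcal Z$. Since $\mathcal Z$ spans, there are $x,y\in\mathcal Z$ with $\omega(x,y)=1$. The maps $T_{x,t}$ and $T_{y,t}$ generate $SL_2(\mathbb R)$ in the basis $(x,y)$. They fix pointwise the complement

$$E=\{z:\omega(x,z)=\omega(y,z)=0\}.$$

Let $\mathcal Z^\circ=\{u\in\mathcal Z:\omega(x,u)\ne0\}$. For $z\in E$, we have $B(y+z+wx)=B(z)-2\operatorname{Im}w$, and $T_{x,t}$ translates $\operatorname{Re}w$. Therefore

$$\mathcal Z^\circ=\{y+z+wx:\ z\in U,\ 2\operatorname{Im}w=B(z)\}$$

for some set $U\subseteq E$ containing $0$.

The set $U$ is a real subspace. Indeed, for $z_0\in U$, choose $y'=y+z_0+w_0x\in\mathcal Z^\circ$. The copy of $SL_2(\mathbb R)$ associated with $(x,y')$ contains the map $x\mapsto sx$, $y'\mapsto y'/s$ for each real $s\ne0$. After rescaling representatives by $s$, this map acts on the coordinate $z$ as $z\mapsto z_0+s(z-z_0)$. Thus $U$ contains the real line through any two of its points.

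Next, $\mathcal Z^\circ$ is dense in $\mathcal Z$. Let $u\in\mathcal Z\setminus\mathcal Z^\circ$. Every other point on the line through $u$ and $y$ has $\omega(x,\cdot)\ne0$. If $u^\dagger By\ne0$, then $\mathcal Z$ contains a circle of this line through $u$. Otherwise $B$ vanishes on the line, so $\mathcal Z$ agrees with $\mathcal X$ there, and condition 3 forbids isolated points. This proves density, and hence $U+iU=E$.

If $B$ vanishes on $U$, taking closures gives $\mathcal Z=\mathbb P(\mathbb Ry+U+\mathbb Rx)$.

Otherwise, the vectors with $B(z)\ne0$ are dense in $U$. For such a $z$, take $w=iB(z)/2$ and apply the element $x\mapsto y$, $y\mapsto-x$ to $y+z+wx$. The image is proportional to $y+z/w-x/w$, so $iz\in U$. It follows that $U=E$. Then $\mathcal Z$ contains all points of the quadric with $\omega(x,\cdot)\ne0$, and these are dense in the quadric by the same line argument. ∎

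If a nonzero $B$ vanishes on all of $\mathcal X$, Lemma 5 gives type (a), or type (b) with the forms $\pm B$. Assume from now on that there is no such form. Then $\mathcal K$ has nonempty interior among the trace-one Hermitian matrices.

Fix $z\notin\mathcal X$. It suffices to find $B$ with

$$B(z)<0,\qquad B\ge0\text{ on }\mathcal X,\qquad\{B=0\}\subseteq\mathcal X. \tag{B1}$$

Indeed, $\{B<0\}$ is connected, as it deformation retracts onto the states of the negative spectral subspace. Under (B1) it is thus the component of $z$ in the complement of $\mathcal X$. Choosing one form per component gives type (b). Suppose, for contradiction, that no $B$ satisfies (B1).

*Step 1: Supporting forms.* Consider the open set

$$\mathcal O=\bigcup_{0<t<1}\big(t\,zz^\dagger+(1-t)\operatorname{int}\mathcal K\big).$$

It consists of positive definite matrices, and it meets $\partial\mathcal K$ because $zz^\dagger\notin\mathcal K$. For $\rho\in\mathcal O\cap\partial\mathcal K$, let $B$ be a supporting form: $\|B\|=1$, $B\ge0$ on $\mathcal K$, and $B(\rho)=0$. Since $B$ is positive on the interior of $\mathcal K$, it is indefinite and $B(z)<0$. Its face spans $\mathbb C^N$, because $\rho\succ0$ is a mixture of states in that face. By Lemma 5 and the failure of (B1), the face is some $\mathbb P(V)$.

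Boundary points with a unique supporting hyperplane are dense in the boundary of a convex body. Fix such a point $\rho\in\mathcal O\cap\partial\mathcal K$, with data $B,V$. Let $\rho'\in\partial\mathcal K$ be nearby, with data $B',V'$. Uniqueness implies that $\epsilon=\|B-B'\|\to0$ as $\rho'\to\rho$. We will show that $B(\rho')=0$ for all $\rho'$ sufficiently close.

*Step 2: A polynomial identity.* Fix a unit vector $v\in V$ with $Bv\ne0$. For some $c>0$ and all nearby $\rho'$, we have $v^\dagger B\rho'Bv\ge c^2$. So some unit vector $v'\in V'$ has $|v^\dagger Bv'|\ge c$. For a suitable $|w|=1$, the vector $u=v'+wv$ satisfies

$$B(u)\le\epsilon-2c,\qquad B'(u)\le5\epsilon-2c.$$

Take $\rho'$ so close that $5\epsilon<2c$. The pairs $(v,v')\in V\times V'$ for which both forms are negative at some $v'+wv$ then make up a nonempty open set.

For any such pair, $v$ and $v'$ are independent, and both $\beta=v^\dagger Bv'$ and $\beta'=v^\dagger B'v'$ are nonzero. On their line,

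$$B'(v'+wv)=|w|^2B'(v)+2\operatorname{Re}(\bar w\beta').$$

Thus $\{B'<0\}$ is a disk with $0$ on its boundary and inward normal $-\beta'$ there. It overlaps $\{B<0\}$, so it lies in the half-plane of (∗), which omits $0$. The two normals must therefore have the same direction. Hence

$$\beta\bar\beta'=\bar\beta\beta' \tag{B2}$$

on an open set, and so identically as polynomials in the real coordinates of $V\times V'$.

*Step 3: The boundary is flat.* Since $V$ and $V'$ span $\mathbb C^N$, the coefficient matrix of the bilinear polynomial $\beta$ has the same rank as $B$, which is at least two. So $\beta$ is irreducible over $\mathbb C$. By (B2), it divides $\beta'$ or $\bar\beta$.

In the first case, $B'$ is proportional to $B$, and $B(\rho')=0$.

In the second case, all values of $\beta$ lie on one real line through the origin. Multiply $V'$ by a phase so that they are imaginary. Because $B$ vanishes on $V$, the value $v^\dagger Bv_1$ is also imaginary for all $v,v_1\in V$. Write $v'\in V'$ as $v_1+iv_2$ with $v_1,v_2\in V$. Then

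$$0=\operatorname{Re}(v^\dagger Bv')=iv^\dagger Bv_2\qquad\text{for all }v\in V.$$

So $Bv_2=0$ and $B(v')=B(v_1)=0$. Again $B(\rho')=0$.

*Step 4: Contradiction.* Near $\rho$, the boundary of $\mathcal K$ is thus an open piece of the hyperplane $B=0$. All points of this piece are mixtures of states in $\mathbb P(V)$, so every form vanishing on $V$ is a multiple of $B$.

In a suitable complex basis, $V=\mathbb C^{N-a}\oplus\mathbb R^a$. The Hermitian forms vanishing on $V$ are spanned by the $\binom a2$ independent forms $\operatorname{Im}(\bar x_kx_l)$ in the last $a$ coordinates. Hence $a=2$, and $\{B=0\}=\mathbb P(V)\subseteq\mathcal X$. This establishes (B1), a contradiction.

### 4. Condition 4 implies condition 1

Type (a) follows from Lemmas 1 and 2.

For type (b), let $\rho\in\mathcal K$. Lemma 1 gives $x\in\mathbb P(W)$ dominating $\rho$ on $A_0,A_1$. If $x\notin\mathcal X$, then $B_j(x)<0\le B_j(\rho)$ for some $j$. Some mixture $\rho'$ of $x$ and $\rho$ then has $B_j(\rho')=0$. Apply Lemma 1 to $\rho'$ with $A_2=B_j$. The resulting state dominates $\rho$ and lies on $\{B_j=0\}$, the boundary of the nonempty hole $\{B_j<0\}$. The holes are open and disjoint, so this state belongs to $\mathcal X$. ∎

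## Appendix C: Proofs of Theorem 2 and Corollaries 1 and 2

*Theorem 2.* Let $\mathcal X$ be 2-exact. If a line section with at least two points is not the whole line, Theorem 1 provides a circle that is a face of this section. The center of the circle is not dominated with respect to three linear functionals at mutual angles of $120^\circ$ in its plane. This contradicts Lemma 2. So $\mathcal X$ contains the line through any two of its points, and equals some $\mathbb P(W)$. The converse is Lemma 1.

If $M\ge3$ and $\dim W\ge2$, a Bloch sphere is a face. Its center is not dominated with respect to four functionals pointing to the vertices of a regular tetrahedron. Single states are clearly $M$-exact.

*Corollary 1.* The smooth image of $\mathbb R^P$ has Hausdorff dimension at most $P$. A set of type (a) contains a real projective space of dimension $r-1$. For type (b), take $W$ to be the span. Without holes, the dimension is $2r-2$, which also settles the 2-exact case. A form with a nonempty hole must be indefinite, since $\mathcal X$ spans $W$. Its quadric lies in $\mathcal X$ and has dimension $2r-3\ge r-1$.

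*Corollary 2.* Write $A=A_0+iA_1$ with $A_0,A_1$ Hermitian. Convexity for all $A$ implies 1-exactness by Lemma 2.

Conversely, suppose $\mathcal X$ is of type (a) or (b) and spans at least three dimensions. In dimension at least three, the joint range of two quadratic forms on a real unit sphere is convex [5], and so is that of three Hermitian forms on a complex unit sphere [6]. The first fact handles type (a). The second makes the argument of Appendix B.4 work with equalities, which handles type (b).

Apart from single states, only subsets of a line remain. With at most one hole $\{B<0\}$, use Lemma 1 to preserve $A_0$ and $A_1$ without decreasing $B$. With two or more holes, join points of two different holes by a chord of the Bloch ball. The chord crosses the plane of the first boundary circle at a point of $\mathcal K$, while its extension misses $\mathcal X$. Projection along the chord therefore has a non-convex image. ∎

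## Appendix D: Proof of Lemma 3

We need a building block. Let $S'\subseteq S$ be subspaces of a register of dimension $2h$, with $\dim S\le h$. By the decomposition of [21] and Euler angles, the unitary group of $S'$ is a product, in a fixed order, of $O((\dim S')^2)$ groups $\{e^{i\theta uu^\dagger}\}$ with fixed unit vectors $u\in S'$.

Add to each $uu^\dagger$ a projector of rank $h-1$ orthogonal to $S$. This leaves the action on $S$ unchanged. The new generator is a projector of rank $h$, so up to phase its gate is a single-qubit rotation conjugated by a fixed unitary. As the angles vary, the block acts on $S$ as exactly the unitaries of $S'$, extended by the identity on $S\ominus S'$.

The circuit has three stages.

*Stage 1.* Work in $\mathcal B$ with $S=F_J$. Let $f_1,\dots,f_J$ be the basis of $F_0$, and fix unit vectors $g_j\in F_j\ominus F_{j-1}$. Use a block to prepare an arbitrary unit vector $\sum_ja_jf_j$. Apply a fixed gate sending

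$$f_j\mapsto d_jg_j+\sqrt{1-d_j^2}\,f_j.$$

Then apply blocks on $F_0$ and on each $F_j\ominus F_{j-1}$. The component at level $j$ has norm $d_j|a_j|$ and arbitrary direction. Since $d_J=0$, the amplitude $a_J$ acts as a slack variable. The output set is therefore exactly (3), with $F_j$ in place of $L_j^0$.

*Stage 2.* For $s=1{:}\ell$, act on qubit $s$ and $\mathcal B$, with $S=\mathbb C^2\otimes F_J$. Apply blocks $U_J,\dots,U_1$ in this order, where $U_j$ acts on

$$(\mathbb C^2\otimes F_j)\ominus(|0\rangle\otimes F_{j-1}).$$

The resulting isometry $A_sv=U_1\cdots U_J(|0\rangle\otimes v)$ satisfies

$$A_sv=|0\rangle\otimes v\ \text{ on }F_0,\qquad A_sF_j\subseteq\mathbb C^2\otimes F_j. \tag{D1}$$

Indeed, $U_k$ fixes $|0\rangle\otimes F_j$ for $k>j$ and preserves $\mathbb C^2\otimes F_j$ for $k\le j$. Conversely, every isometry on $F_J$ satisfying (D1) arises: choose $U_1$ to match it on $F_1$, then $U_2$ to match $U_1^{-1}A_s$ on $F_2$, and so on.

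*Stage 3.* Apply an arbitrary unitary of $\mathcal B\ominus F_0$. No unused space is available here, so each factor $e^{i\theta uu^\dagger}$ is handled differently. Put $h=2^{b-1}$, and extend $u=u_0$ to orthonormal vectors $u_0,\dots,u_h$ in $\mathcal B\ominus F_0$. The projectors $\Lambda_l=\sum_{k\ne l}u_ku_k^\dagger$ commute, have rank $h$, and satisfy

$$uu^\dagger=\frac1h\sum_{l=0}^h\Lambda_l-\Lambda_0.$$

Replace the factor by $h+1$ independent rotations generated by the $\Lambda_l$. These can reproduce the factor, and they fix $F_0$ pointwise for all angles.

Let $E_\ell$ be Stage 3 restricted to $F_J$, and set $E_{s-1}=(I\otimes E_s)A_s$. By (D1), the subspaces $L_j^s=E_sF_j$ form a tower. The isometry $E_0$ maps the output set of Stage 1 onto the corresponding $\mathcal X_Q$.

Conversely, given a tower, choose isometries $E_s$ with $E_sF_j=L_j^s$ and $E_sv=|0\rangle^{\otimes(\ell-s)}\otimes v$ on $F_0$. Then $E_\ell$ extends to a Stage 3 unitary, and $A_s=(I\otimes E_s)^\dagger E_{s-1}$ is an isometry satisfying (D1). The reachable set is thus exactly $\mathcal X_J$.

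The number of rotations is $O(n\chi_J^2+\chi_J^3)=O(n\,64^J)$. ∎

## Appendix E: Proof of Lemma 4

*Merging towers.* For any two towers $L$ and $\tilde L$, there is a tower $\hat L$ with

$$\hat L_j^s\supseteq L_{j-1}^s+\tilde L_{j-1}^s\qquad(j\ge1). \tag{E1}$$

Construct it in order of decreasing $s$ and increasing $j$. The sum $\hat L_{j-1}^s+L_{j-1}^s+\tilde L_{j-1}^s$ has dimension at most $3\chi_{j-1}=\chi_j$. It lies in $\mathbb C^2\otimes\hat L_j^{s+1}$, or in $\mathcal B$ when $s=\ell$. Enlarge it within that space to dimension $\chi_j$.

For a basis state, run the same construction with the last two summands replaced by the span of its last $n-s$ bits, viewed as a state. This places the basis state in $\hat L_1^0$. Since $d_1=1$, it belongs to $\mathcal X_J$.

*Merging states.* Put $\eta=1/(J-1)$. Let $x=Q\xi+r$ and $\tilde x$ belong to the towers $L$ and $\tilde L$, and let $\hat Q$ correspond to $\hat L$. Define

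$$Q_-=\sum_{j=1}^{J-1}d_{j+1}(\Pi_j-\Pi_{j-1}).$$

Summation by parts and (E1) give

$$
Q_-^2=\sum_{j=1}^{J-1}(d_j^2-d_{j+1}^2)(\Pi_{j-1}-\Pi_0)\preceq\sum_{j=1}^{J-1}(d_j^2-d_{j+1}^2)(\hat\Pi_j-\Pi_0)=\hat Q^2.
$$

Comparing support functions shows that the image of the unit ball under $Q_-$ is contained in its image under $\hat Q$.

Let $W=R+\operatorname{range}\hat Q$, and let $B$ be the pseudoinverse of $\hat Q^2$. A state in $\mathbb P(W)$ lies in $\mathcal X_{\hat Q}$ exactly when its value under $B$ is at most one.

The vector $y=Q_-\xi+r$ lies in $W$ and satisfies $B(y)\le1$, $\|y\|\le1$, and $\|x-y\|\le\eta$. For a unit vector $r_0\in R$, set

$$\sigma=yy^\dagger+(1-\|y\|^2)r_0r_0^\dagger.$$

This density matrix is supported on $W$, with $B(\sigma)\le1$ and $\|\sigma-xx^\dagger\|_1\le4\eta$. Construct $\tilde\sigma$ from $\tilde x$ in the same way.

Given a mixture $\rho$ of $x$ and $\tilde x$, apply Lemma 1 to the corresponding mixture of $\sigma$ and $\tilde\sigma$, with the matrices $H_0,H_1,B$. For $\|H_0\|,\|H_1\|\le1$, we obtain $x''\in\mathcal X_J$ with

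$$H_m(x'')\le H_m(\rho)+4\eta,\qquad m=0,1. \tag{E2}$$

*Bounding the gap.* If $16\eta>1$, the claim follows from $\Gamma\le2$. Otherwise, mix an optimizer of (2) with weight $16\eta$ of a state satisfying $H_1\le-1/4$. The result has $H_1\le-4\eta$ and $H_0\le D_\theta^*+32\eta$.

Move its image under $(H_0,H_1)$ in the direction $(-1,-1)$ to the boundary of the planar image of $\mathcal K$. A boundary point of a compact planar convex set is a convex combination of at most two extreme points. Hence a mixture of two reachable states obeys the same two bounds. By (E2), some feasible state has cost at most $D_\theta^*+36\eta$. ∎

## Appendix F: Proof of Theorem 3

*Part i).* Let $\delta\le\Gamma$ be the worst-case gap over commuting pairs $H_0,H_1$. A unit vector is *flat on* $S$ if it is supported on $S$ and its entries there have equal moduli. We claim that if $j\le n$ and $j\delta\le1/8$, then every set $S$ of $2^j$ basis states admits a flat vector $\phi$ and a state $x\in\mathcal X$ with

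$$|\phi^\dagger x|^2\ge1-2j\delta. \tag{F1}$$

For $j=0$, this is Assumption 1. For $j\ge1$, split $S$ into halves. Induction gives pairs $(\phi_1,x_1)$ and $(\phi_2,x_2)$ with fidelity at least $w=1-2(j-1)\delta\ge3/4$. Set

$$H_0=-\phi_1\phi_1^\dagger,\qquad H_1=\frac w2I-\phi_2\phi_2^\dagger.$$

These matrices commute and have norm at most one, and $H_1(x_2)\le-w/2\le-1/4$. The equal mixture of $x_1$ and $x_2$ shows that $D_\theta^*\le-w/2$. So some $x\in\mathcal X$ has

$$|\phi_1^\dagger x|^2\ge w/2-\delta,\qquad|\phi_2^\dagger x|^2\ge w/2.$$

For a suitable $\alpha$, the flat vector $\phi=(\phi_1+e^{i\alpha}\phi_2)/\sqrt2$ has $|\phi^\dagger x|^2\ge w-2\delta$. This proves (F1).

Now let $3\le j\le n$ with $j\delta\le1/8$, and put $k=2^j$ and $T=k/8$. Call a set of $T$ basis states *heavy* if some reachable state assigns probability at least $1/(4k)$ to each of its members. Let $S'\subseteq S$ collect the entries with at least this probability for the state in (F1). Cauchy–Schwarz gives

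$$\frac{\sqrt3}2\le\frac1{\sqrt k}\sum_{i\in S}|x_i|\le\frac12+\sqrt{\frac{|S'|}k},$$

so $|S'|\ge k/8$. Every $k$-set therefore contains a heavy set. By double counting, the number of heavy sets is at least

$$\binom NT\Big/\binom kT\ge(N/k)^T.$$

Up to phase, each parameterized gate in (1) has the form $I+(z_p-1)\Lambda_p$, with a fixed projector $\Lambda_p$ and $|z_p|=1$. Thus, up to phase, $x(\theta)^{\otimes T}$ is a polynomial of degree at most $T$ in each $z_p$. All these vectors lie in one subspace of dimension at most $(T+1)^P\le2^{jP}$. Let $\Pi$ project onto it.

For a heavy set $Y$, let $s_Y$ be the normalized sum of $|i_1\rangle\otimes\cdots\otimes|i_T\rangle$ over all orderings of $Y$. The vectors $s_Y$ are orthonormal. If $x$ witnesses that $Y$ is heavy, then

$$
\|\Pi s_Y\|^2\ge|s_Y^\dagger x^{\otimes T}|^2=T!\prod_{i\in Y}|x_i|^2\ge\Big(\frac T{4ek}\Big)^T\ge2^{-7T}.
$$

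Since $\sum_Y\|\Pi s_Y\|^2\le\operatorname{tr}\Pi$, taking logarithms yields

$$2^{j-3}(n-j-7)\le jP. \tag{F2}$$

Any integer $3\le j\le n$ that violates (F2) therefore certifies $\delta>1/(8j)$. Put $u=\lceil\log(P/n)\rceil\ge1$.

- If $n\ge4u+30$, take $j=2u+8$. The left side of (F2) is at least $2^{2u+4}n>(2u+8)2^un\ge jP$.
- Otherwise, take $j=n-8\le4u+21$. The range of $P$ ensures $j\ge3$, and the left side equals $2^{n-11}\ge nP>jP$.

In both cases $8j\le32u+168<32\log(P/n)+200$, which proves part i).

*Part ii).* Let $C_0\ge1$ be such that Lemma 3 uses at most $C_0n64^J$ rotations. Choose the largest integer $J$ with $C_0n64^J\le P$.

If $J\ge2$, then $2^b<4J3^J\le64^J\le2^n$, so the construction fits on $n$ qubits. Lemmas 3 and 4 give

$$\Gamma\le\frac{36}{J-1}=O\Big(\frac1{\log(P/n)}\Big).$$

If $J<2$, then $P/n$ is bounded by an absolute constant. One $R_Y$ rotation per qubit satisfies Assumption 1, and the bound $\Gamma\le2$ suffices. ∎
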